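\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Lattice-Based Proof of the Structure Theorem for Optimal Transport with Mixed Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, Han, Wang and Yang that describes the optimal transport (OT) map onto a mixed discrete--continuous posterior. The proof assumes no result from OT theory and no compactness theorem for measures or functions. The potential comes from the pointwise upper limit of a rapidly minimizing sequence for the dual problem, and one inequality shows that its gradient has the required law. Brenier's theorem is proved along the way, with bounded and unbounded supports treated together. We also show that the regularity assertion of the theorem holds almost everywhere but can fail pointwise, and we give conditions for pointwise regularity.
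\end{abstract}

\section{Introduction}

One way to sample a posterior distribution $\pi_n$ is to push a reference distribution $\mu$ forward through a map. Suppose that the parameter $\theta=(\tau,\zeta)$ consists of a label $\tau\in[K]=\{1,\dots,K\}$ and a vector $\zeta\in\R^p$. Li, Han, Wang and Yang \cite{LHWY} encode the labels by distinct vectors $b_1,\dots,b_K\in\R^r$, fix a weight $\kappa>0$, and select the map $T=(T^{(1)},T^{(2)}):\R^r\times\R^p\to[K]\times\R^p$ by solving
\[
\mbox{(MPm)}\qquad
\inf_{T:\,T_\#\mu=\pi_n}\int\Big[\kappa\|x^{(1)}-b_{T^{(1)}(x)}\|^2+\|x^{(2)}-T^{(2)}(x)\|^2\Big]\dd\mu(x).
\]
Their main result \cite[Theorem 1]{LHWY} states that the potential of the solution is a maximum of $K$ convex functions, each affine in $x^{(1)}$. For $K=1$ this is Brenier's theorem \cite{Bre}. The proof in \cite{LHWY} relies on Kantorovich duality, on the existence of primal and dual optimizers, and on Brenier's theorem itself. These inputs contain most of the difficulty.

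There are two standard ways to supply them. The primal approach finds an optimal coupling by weak compactness and builds a potential from its support \cite{McC95,CNR}. The dual approach of Gangbo \cite{Gan} finds a dual minimizer by compactness and computes its first variation. The dual approach is short for compactly supported measures, but it needs further work for the unbounded supports that occur in Bayesian sampling.

This paper follows Gangbo's plan and simplifies both of its steps. First, dual pairs form a lattice on which the excess over the optimal value is subadditive. Any sequence with summable excesses therefore yields a minimizer by Fatou's lemma, and no subsequence is extracted. Second, we perturb the minimizer only by Lipschitz functions. The effect of such a perturbation on a convex conjugate is bounded by that of shifting its argument, so the first variation follows from the definition of the gradient.

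Two points in the printed theorem are false if read literally. The component potentials need not be finite outside the support of $\mu$, and they need not be everywhere differentiable or strongly convex. Remark~\ref{rmk:hyp} and Section~\ref{sec:counter} give examples. We allow the value $+\infty$ on a $\mu$-null set, and we prove twice differentiability, positive definiteness of the Hessian and invertibility almost everywhere. This is the sense of the regularity statement \cite[Lemma 2, item 2]{LHWY} on which the original proof draws.

Section~\ref{sec:background} compares earlier proofs and lists the facts about convex functions that we use. Section~\ref{sec:main} states three lemmas and the theorem. Section~\ref{sec:gauss} examines pointwise regularity for Gaussian references, and Section~\ref{sec:discussion} concludes. The proof of the theorem occupies Appendices~\ref{pf:min}--\ref{pf:thm}.

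\medskip\noindent
{\bf Notation.} We write $\vee$ and $\wedge$ for the pointwise maximum and minimum. Convex functions take values in $(-\infty,\infty]$ and are finite somewhere. The set where $f$ is finite is $\mathrm{Dom}(f)$, and $\partial f(x)$ is its set of subgradients at $x$. The conjugate of a function $f$ on a set $A\subset\R^d$ is $f^\dagger(x)=\sup_{y\in A}\{\ip xy-f(y)\}$ for $x\in\R^d$.

\section{Optimal Transport Theory and Convex Functions}\label{sec:background}

We first describe what existing proofs require and which of their ideas we keep. We then state the outside facts used in our proof.

\subsection{Existing approaches to the optimal potential}

Once a convex potential is available, the formula of \cite{LHWY} follows by splitting a supremum over the pieces of the target, as in Kitagawa and McCann \cite{KM}. The shortest complete proof previously known to us is thus a proof of Brenier's theorem followed by this splitting. Table~\ref{tab} lists the steps in which the approaches differ.

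\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.37\textwidth}p{0.36\textwidth}}
\toprule
Approach & Existence of an optimizer & From the optimizer to a map\\
\midrule
Primal \cite[\S1.4]{CNR} & Prokhorov's theorem and lower semicontinuity of the cost & Cyclical monotonicity by rerouting mass, then Rockafellar's construction\\[3pt]
Dual \cite{Gan}, \cite[\S2.1]{Vil03} & Arzel\`a--Ascoli; for unbounded supports, further approximation or weak compactness & Convergence of maximizers in the perturbed conjugates, or Kantorovich duality\\[3pt]
This paper & Identity \eqref{eq:lattice} and Fatou's lemma & Inequality \eqref{eq:shift} and Fatou's lemma\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs. All three also use the almost everywhere differentiability of convex functions.}\label{tab}
\end{table}

The lattice structure of dual solutions goes back to Shapley and Shubik \cite{SS}, and L\'eger and Sylvestre \cite{LS} use it to obtain comparison principles for potentials. Passing to a limit of sets with summable errors is a familiar way to prove the Hahn decomposition theorem and to minimize submodular set functions; see \cite[Lemma 6.5]{BIS}, and \cite[Lemma 5.2]{Chan} for a lattice proof that minimum cuts are attained. We apply that device to unbounded potentials, and we are not aware of an earlier proof of Brenier's theorem that does so. Inequality \eqref{eq:shift} replaces the usual envelope theorem. The verification of optimality in Lemma~\ref{lem:opt} is classical \cite{KS,Bre}, and the inversion of Hessians follows McCann \cite{McC97}.

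\subsection{Review of convex analysis}

Let $f$ be a convex function on $\R^d$.

\smallskip\noindent
{\bf (C1)} In the interior of $\mathrm{Dom}(f)$, the function $f$ is locally Lipschitz and has a subgradient at each point. It is differentiable exactly where this subgradient is unique, which is the case at Lebesgue-almost every point of $\mathrm{Dom}(f)$ \cite[Theorems 10.4, 23.4, 25.1 and 25.5]{Roc}. Recall here that the boundary of a convex set is Lebesgue-null.

\smallskip\noindent
{\bf (C2)} We have $\ip xy\le f(x)+f^\dagger(y)$, with equality if and only if $y\in\partial f(x)$. In that case $x\in\partial f^\dagger(y)$. This is immediate from the definitions.

\smallskip\noindent
{\bf (C3)} By Alexandrov's theorem \cite[Theorem 14.25]{Vil09}, $f$ is twice differentiable at Lebesgue-almost every $x\in\mathrm{Dom}(f)$. That is, there is a symmetric positive semidefinite matrix $\nabla^2f(x)$ such that, as $x'\to x$,
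\[
y'=\nabla f(x)+\nabla^2f(x)(x'-x)+o(\|x'-x\|)\quad\mbox{uniformly in }y'\in\partial f(x').
\]
We use (C3) only for item 3 of Theorem~\ref{thm:main}.

\section{Optimal Transport through the Dual Lattice}\label{sec:main}

In this section we construct the OT map for a target carried by an arbitrary closed set. We then take that set to be a union of $K$ parallel copies of $\R^p$.

\subsection{Optimal transport map with a general target}

Let $\mu$ and $\nu$ be probability measures on $\R^d$ with finite second moments. Assume that $\mu$ is absolutely continuous and that $\nu(\Y)=1$ for a closed set $\Y$. Call a pair of Borel functions $u:\R^d\to(-\infty,\infty]$ and $v:\Y\to(-\infty,\infty]$ \emph{admissible} if $u$ is $\mu$-integrable, $v$ is $\nu$-integrable, and
\begin{equation}\label{eq:adm}
u(x)+v(y)\ge\ip xy\qquad\mbox{for all }x\in\R^d,\ y\in\Y.
\end{equation}
Put $J(u,v)=\int u\dd\mu+\int v\dd\nu$. If $(u,v)$ and $(u',v')$ are admissible, then so is $(u\vee u',v\wedge v')$: at a given $y$, use \eqref{eq:adm} for the pair whose second member is smaller. By symmetry $(u\wedge u',v\vee v')$ is admissible too. Since $a\vee a'+a\wedge a'=a+a'$,
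\begin{equation}\label{eq:lattice}
J(u\vee u',v\wedge v')+J(u\wedge u',v\vee v')=J(u,v)+J(u',v').
\end{equation}
This identity takes the place of compactness in the first lemma.

\begin{lemma}[Existence of a minimizer]\label{lem:min}
The functional $J$ attains its minimum at an admissible pair $(u,v)$ with $u=v^\dagger$.
\end{lemma}

The function $u=v^\dagger$ is convex and finite $\mu$-a.e., so $\nabla u$ exists $\mu$-a.e.\ by (C1). The next two lemmas identify this gradient as the OT map.

\begin{lemma}[Pushforward property]\label{lem:push}
For the pair in Lemma~\ref{lem:min}, we have $(\nabla u)_\#\mu=\nu$.
\end{lemma}

\begin{lemma}[Optimality and uniqueness]\label{lem:opt}
Let $u$ be any convex function that is finite $\mu$-a.e.\ and satisfies $(\nabla u)_\#\mu=\nu$. Then $(\mathrm{id},\nabla u)_\#\mu$ is the unique maximizer of $\int\ip xy\dd\gamma$ over the couplings $\gamma$ of $\mu$ and $\nu$.
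\end{lemma}

\noindent The proofs are in Appendices~\ref{pf:min}--\ref{pf:opt}. For $\Y=\R^d$, the three lemmas are Brenier's theorem.

\subsection{Optimal transport map with a mixed target}

We return to (MPm) and discard any label of posterior probability zero. Identify $(k,\zeta)$ with $y=(\kappa b_k,\zeta)$, so that $\pi_n$ becomes a measure $\nu$ on
\[
\Y=\{\kappa b_1,\dots,\kappa b_K\}\times\R^p\subset\R^{r+p}.
\]
Half the integrand in (MPm) equals
\begin{equation}\label{eq:cost}
c(x,y)=q_1(x)+q_2(y)-\ip xy,
\end{equation}
where $2q_1(x)=\kappa\|x^{(1)}\|^2+\|x^{(2)}\|^2$ and $2q_2(y)=\kappa\|b_k\|^2+\|\zeta\|^2$. The integrals of $q_1$ and $q_2$ are fixed by the marginals, so minimizing the cost amounts to maximizing $\int\ip xy\dd\gamma$.

\begin{theorem}\label{thm:main}
Let $\mu$ be absolutely continuous on $\R^r\times\R^p$, and let $\mu$ and $\pi_n$ have finite second moments.

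\smallskip\noindent
{\bf 1.} There are convex functions $\phi_1,\dots,\phi_K$ on $\R^p$ such that
\begin{equation}\label{eq:potential}
u^*(x)=\kappa\max_{k\in[K]}\big\{\ip{x^{(1)}}{b_k}+\phi_k(x^{(2)})\big\}
\end{equation}
is finite $\mu$-a.e., and the map $T^*(x)=(\tau,\zeta)$ given by
\begin{equation}\label{eq:map}
\tau=\argmax_{k\in[K]}\big\{\ip{x^{(1)}}{b_k}+\phi_k(x^{(2)})\big\},\qquad
\zeta=\kappa\nabla\phi_\tau(x^{(2)})
\end{equation}
is well defined $\mu$-a.e.\ and is the $\mu$-a.e.\ unique solution of {\rm(MPm)}. The function $u^*$ is a potential of $T^*$, meaning that $\nabla u^*=(\kappa b_\tau,\zeta)$ $\mu$-a.e. Every convex potential of $T^*$ has the form \eqref{eq:potential} $\mu$-a.e. If the $x^{(2)}$-marginal of $\mu$ has full support, then each $\phi_k$ is finite everywhere.

\smallskip\noindent
{\bf 2.} Conversely, if convex functions $\phi_k$ make \eqref{eq:potential} finite $\mu$-a.e.\ and the map \eqref{eq:map} pushes $\mu$ to $\pi_n$, then that map is $T^*$.

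\smallskip\noindent
{\bf 3.} Let $X\sim\mu$, and let $\rho_k$ be the law of $X^{(2)}$ given $T^{*(1)}(X)=k$. If $\pi_n(\zeta\mid\tau=k)$ is absolutely continuous, then there is a set of full $\rho_k$-measure on which $\phi_k$ is twice differentiable, $\nabla^2\phi_k$ is positive definite, and $\kappa\nabla\phi_k$ is one-to-one with inverse $\nabla(\kappa\phi_k)^\dagger$.
\end{theorem}

\noindent The proof is in Appendix~\ref{pf:thm}. The measure $\rho_k$ is the law of the points at which the sampler evaluates $\nabla\phi_k$, so item 3 applies to almost every draw with label $k$.

\begin{remark}[Moments and finiteness]\label{rmk:hyp}
Finite second moments are assumed in \cite[Lemma 2]{LHWY} and used in the proof of the theorem there. Appendix~\ref{app:moments} replaces them by the existence of a coupling of finite cost, without which every transport map would be a minimizer. The value $+\infty$ cannot be excluded for general $\mu$. If $\mu$ is uniform on a cube and every $\phi_k$ is finite on $\R^p$, then \eqref{eq:map} produces a bounded $\zeta$ by (C1), whereas the posterior may have unbounded support.
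\end{remark}

\section{Applications to Gaussian Reference Distributions}\label{sec:gauss}

We now ask when item 3 holds at every point. This section is not used in the proof of Theorem~\ref{thm:main}. Take $\mu=\mathcal N(0,I_{r+p})$ and affinely independent $b_k$, such as the one-hot vectors. Each $\phi_k$ is then finite, and the density of $\rho_k$ is proportional to $w_k(s)e^{-\|s\|^2/2}$, where
\[
w_k(s)=\mathbb P\big\{\ip{X^{(1)}}{b_k-b_j}>\phi_j(s)-\phi_k(s)\mbox{ for all }j\ne k\big\}.
\]
The Gaussian vector $(\ip{X^{(1)}}{b_k-b_j})_{j\ne k}$ is nondegenerate, so its joint survival function is positive and Lipschitz. By (C1), $\rho_k$ has a positive, locally Lipschitz density on $\R^p$.

\subsection{Posteriors with disconnected support}\label{sec:counter}

Let $p=\kappa=1$, and let each conditional posterior be uniform on $[-2,-1]\cup[1,2]$. For any representation \eqref{eq:map} of $T^*$, the nondecreasing function $\phi_k'$ pushes $\rho_k$ to this law. It therefore lies in $[-2,-1]\cup[1,2]$ Lebesgue-a.e.\ and visits both intervals, so it is bounded and has a jump. Hence $\phi_k$ is neither strongly convex nor everywhere differentiable, although all hypotheses of \cite[Theorem 1]{LHWY} hold.

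\subsection{Posteriors with positive densities}

Pointwise regularity holds under stronger assumptions, by Caffarelli's theory in the form given in \cite{CF}.

\begin{corollary}[Pointwise regularity]\label{cor:smooth}
In the setting of this section, suppose that $\pi_n(\zeta\mid\tau=k)$ has a positive density in $C^{0,\beta}_{\rm loc}(\R^p)$ for some $\beta\in(0,1)$. Then $\phi_k$ is $C^2$ and strongly convex on every ball, and $\nabla\phi_k$ is a diffeomorphism of $\R^p$.
\end{corollary}

\noindent The proof is in Appendix~\ref{pf:cor}. Strong convexity on all of $\R^p$ can fail even here. For $K=p=1$ it would force the tails of $\zeta$ to be at least as heavy as those of some Gaussian, which excludes the density proportional to $e^{-\zeta^4}$.

\section{Discussion}\label{sec:discussion}

The parts of the proof use different features of the problem. Existence of the potential depends only on the order structure of \eqref{eq:adm} and on integrable bounds. Absolute continuity of $\mu$ enters when the potential is differentiated. The labels matter only at the end, when a supremum over $\Y$ is split into $K$ pieces. The existence of an optimal coupling and the absence of a duality gap, which are inputs in \cite{LHWY}, come out as consequences.

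Corollary~\ref{cor:smooth} does not cover ordinal embeddings with $K\ge3$. For these the weights $w_k$ may vanish, and we obtain only the almost everywhere regularity of Theorem~\ref{thm:main}.

\appendix
\begin{center}{\bf\Large Supplementary Materials}\end{center}

Appendix~\ref{app:proofs} proves the results stated above. Appendix~\ref{app:moments} extends Theorem~\ref{thm:main} beyond finite second moments.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:min}}\label{pf:min}

Let $\bar x$ and $\bar y$ be the means of $\mu$ and $\nu$. The pair $(\|x\|^2/2,\|y\|^2/2)$ is admissible, and integrating \eqref{eq:adm} against $\mu\otimes\nu$ gives $J\ge\ip{\bar x}{\bar y}$. Thus $J_0=\inf J$ is finite. The excess $e=J-J_0$ is nonnegative, so \eqref{eq:lattice} gives
\begin{equation}\label{eq:subadd}
e(u\vee u',v\wedge v')\le e(u,v)+e(u',v').
\end{equation}
Choose admissible pairs with $e(u_i,v_i)\le2^{-i}$ for $i\ge1$. Move a constant from $u_i$ to $v_i$ so that $\int u_i\dd\mu=0$. Integrating \eqref{eq:adm} in one variable then gives the integrable lower bounds
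\begin{equation}\label{eq:lower}
u_i(x)\ge\ip x{\bar y}-J_0-1,\qquad v_i(y)\ge\ip{\bar x}y.
\end{equation}
By \eqref{eq:subadd} and induction,
\[
e\Big(\max_{m\le i\le N}u_i,\ \min_{m\le i\le N}v_i\Big)\le2^{1-m}.
\]
Let $N\to\infty$ and then $m\to\infty$. These monotone limits preserve \eqref{eq:adm} and \eqref{eq:lower}, and \eqref{eq:lower} permits Fatou's lemma each time. Hence
\[
u=\limsup_i u_i,\qquad v=\liminf_i v_i
\]
satisfy $\int u\dd\mu+\int v\dd\nu\le J_0$. Neither integral is $-\infty$, so $(u,v)$ is an admissible minimizer. Finally, $v^\dagger\le u$ by \eqref{eq:adm}, and $v^\dagger$ has an affine minorant because $v$ is finite somewhere. So $(v^\dagger,v)$ is also an admissible minimizer. \qed

\subsection{Proof of Lemma~\ref{lem:push}}\label{pf:push}

Let $h:\R^d\to\R$ be bounded and $1$-Lipschitz, and put $u_t=(v-th)^\dagger$ for $t>0$. Then $|u_t-u|\le t\sup|h|$ on $\mathrm{Dom}(u)$, so $(u_t,v-th)$ is admissible. By minimality,
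\begin{equation}\label{eq:variation}
\int h\dd\nu\le\int\frac{u_t-u}{t}\dd\mu.
\end{equation}
Fix a point $x$ at which $y_0=\nabla u(x)$ exists. For every $y$,
\[
th(y)\le th(y_0)+t\|y-y_0\|=th(y_0)+\sup_{\|z\|\le t}\ip z{y-y_0}.
\]
Add $\ip xy-v(y)$, take the supremum over $y\in\Y$, and exchange the two suprema:
\begin{equation}\label{eq:shift}
u_t(x)\le th(y_0)+\sup_{\|z\|\le t}\big\{u(x+z)-\ip z{y_0}\big\}=u(x)+th(y_0)+o(t).
\end{equation}
The quotients in \eqref{eq:variation} are uniformly bounded, so Fatou's lemma along $t=1/j$ gives $\int h\dd\nu\le\int h(\nabla u)\dd\mu$. Replacing $h$ by $-h$ gives equality. Bounded Lipschitz functions determine a probability measure, so $(\nabla u)_\#\mu=\nu$. \qed

\subsection{Proof of Lemma~\ref{lem:opt}}\label{pf:opt}

By (C2), $u(x)+u^\dagger(\nabla u(x))=\ip x{\nabla u(x)}$ for $\mu$-a.e.\ $x$. The right side is integrable, and $u$ and $u^\dagger$ have affine minorants. Hence $u\in L^1(\mu)$ and $u^\dagger\in L^1(\nu)$. For any coupling $\gamma$, (C2) now gives
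\[
\int\ip xy\dd\gamma\le\int u\dd\mu+\int u^\dagger\dd\nu,
\]
with equality exactly when $y\in\partial u(x)$ $\gamma$-a.e. By (C1), this means $\gamma=(\mathrm{id},\nabla u)_\#\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:thm}

\paragraph{Part 1: A transport map of the form \eqref{eq:map} is the unique solution.}
Let $u^*$ be any function of the form \eqref{eq:potential} that is finite $\mu$-a.e., and let $x$ be a point where it is differentiable. All the $\phi_k$ are finite near $x^{(2)}$. If $k$ attains the maximum at $x$ and $\xi\in\partial\phi_k(x^{(2)})$, then $(\kappa b_k,\kappa\xi)$ is a subgradient of $u^*$ at $x$, so it equals $\nabla u^*(x)$. Thus $k$ and $\xi$ are unique. By (C1), the map \eqref{eq:map} is well defined $\mu$-a.e., and $\nabla u^*=(\kappa b_\tau,\zeta)$. If this map pushes $\mu$ to $\pi_n$, then it is the unique solution of (MPm) by Lemma~\ref{lem:opt} and \eqref{eq:cost}. This proves item 2.

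\paragraph{Part 2: Such a map exists.}
Take $v$ from Lemma~\ref{lem:min}, and define
\[
\kappa\phi_k(s)=\sup_{\zeta\in\R^p}\big\{\ip s\zeta-v(\kappa b_k,\zeta)\big\}.
\]
Each label has positive probability, so $v(\kappa b_k,\cdot)$ is finite somewhere. Hence $\phi_k$ is convex and never $-\infty$. Taking the supremum in $v^\dagger$ first over $\zeta$ and then over $k$ shows that $u^*=v^\dagger$ is exactly \eqref{eq:potential}. By Lemma~\ref{lem:push} and Part 1, the map \eqref{eq:map} is the unique solution.

If $\tilde u$ is another convex potential of $T^*$, then $\nabla\tilde u\in\Y$ $\mu$-a.e. By (C2), $\tilde u=(\tilde u^\dagger|_\Y)^\dagger$ $\mu$-a.e., and the same splitting applies. If the $x^{(2)}$-marginal has full support, then each $\mathrm{Dom}(\phi_k)$ is convex and dense, and so equals $\R^p$. This proves item 1.

\paragraph{Part 3: Regularity.}
Put $f=\kappa\phi_k$. The measures $\rho_k$ and $(\nabla f)_\#\rho_k=\pi_n(\cdot\mid\tau=k)$ are absolutely continuous. The first is concentrated on $\mathrm{Dom}(f)$, and the second on $\mathrm{Dom}(f^\dagger)$ by (C2). So by (C3), for $\rho_k$-a.e.\ $s$, both $H=\nabla^2f(s)$ and $G=\nabla^2f^\dagger(\zeta)$ exist, where $\zeta=\nabla f(s)$. By (C2), $\nabla f^\dagger(\zeta)=s$, which gives the inverse map. For $s'$ near $s$, choose $\zeta'\in\partial f(s')$. Then $s'\in\partial f^\dagger(\zeta')$, and the two expansions in (C3) give
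\[
s'-s=G(\zeta'-\zeta)+o(\|\zeta'-\zeta\|)=GH(s'-s)+o(\|s'-s\|).
\]
Thus $GH=I_p$, and the positive semidefinite matrix $H$ is positive definite. \qed

\subsection{Proof of Corollary~\ref{cor:smooth}}\label{pf:cor}

We use the following case of \cite[Corollary 5]{CF}. If the gradient of a convex function pushes one positive $C^{0,\beta}_{\rm loc}$ probability density on $\R^p$ to another, then it is a $C^{1,\beta}_{\rm loc}$ diffeomorphism of $\R^p$. Section~\ref{sec:gauss} shows that $\rho_k$ has such a density, so the result applies to $\kappa\nabla\phi_k$. Hence $\nabla^2\phi_k$ is continuous and positive definite, and its least eigenvalue is bounded away from zero on every ball. \qed

\section{Extension to Infinite Second Moments}\label{app:moments}

Assume only that $\int c\dd\gamma_0<\infty$ for some coupling $\gamma_0$, with $c\ge0$ as in \eqref{eq:cost}. Redefine
\[
J(u,v)=\int\big[u(x)+v(y)-\ip xy\big]\dd\gamma_0,
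\]
and call a pair admissible if it satisfies \eqref{eq:adm} and $J(u,v)<\infty$. The pair $(q_1,q_2)$ is admissible, admissible functions are finite almost everywhere, and \eqref{eq:lattice} and \eqref{eq:subadd} persist. We adapt the three lemmas, after which Appendix~\ref{pf:thm} applies as written.

\paragraph{Existence and pushforward.}
Fix a ball $B=\{\|x\|\le R\}$ with $\mu(B)>0$. Each $u_i$ in Appendix~\ref{pf:min} has an affine minorant and is finite somewhere in $B$, so we may normalize by $\inf_Bu_i=0$ instead. Then $v_i(y)\ge-R\|y\|$. By Fatou's lemma, $\liminf_i[u_i(x)+v_i(y)]<\infty$ $\gamma_0$-a.e., and hence at some $(x_0,y_0)\in B\times\Y$. So $v=\liminf_iv_i$ is finite at $y_0$, and $u=\limsup_iu_i$ satisfies $u\ge\ip\cdot{y_0}-v(y_0)$. Thus none of the monotone limits takes the value $-\infty$. Fatou's lemma, applied to the nonnegative integrand of $J$, completes the proof of Lemma~\ref{lem:min} as before. The proof of Lemma~\ref{lem:push} is unchanged, since its perturbations are bounded.

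\paragraph{Optimality.}
We use a standard truncation argument; compare \cite{BS}. Let $u$ be as in Lemma~\ref{lem:opt} and let $\gamma^*=(\mathrm{id},\nabla u)_\#\mu$. Put $f=q_1-u$ and $g=u^\dagger-q_2$, which are finite $\mu$-a.e.\ and $\nu$-a.e., respectively. By (C2), $D(x,y)=c(x,y)-f(x)+g(y)$ is nonnegative and vanishes exactly when $y\in\partial u(x)$.

Let $f_N$ and $g_N$ be the truncations of $f$ and $g$ to $[-N,N]$, and put $I_N=\int f_N\dd\mu-\int g_N\dd\nu$. Truncation is nondecreasing and $1$-Lipschitz, so $f_N(x)-g_N(y)$ is at most $c(x,y)$ and is nonnegative $\gamma^*$-a.e. For any coupling $\gamma$ of finite cost, Fatou's lemma gives
\[
\int c\dd\gamma^*\le\liminf_NI_N,\qquad
\int D\dd\gamma\le\int c\dd\gamma-\limsup_NI_N.
\]
Hence $\int c\dd\gamma^*+\int D\dd\gamma\le\int c\dd\gamma$. Since $\int D\dd\gamma=0$ only for $\gamma=\gamma^*$, the coupling $\gamma^*$ is the unique minimizer of the cost. \qed

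\end{document}
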